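# Dependence of the one-point Strong Maximum Principle on the growth of the Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the one-point Strong Maximum Principle of Goncharov and Santos for convex Lagrangians $f(\rho_F(\nabla u))$ vanishing on a convex body $F\subset\mathbb R^n$, $n\ge2$, whose boundary is of class $C^2$ with positive curvature. We ask whether its validity depends on $f$, and show that it does. For each $p_0\in(1,n]$ there is a bounded domain in which the principle holds for $f(t)=(t-1)_+^p$, $p>1$, if and only if $p\le p_0$. Dense star-shapedness of the domain was conjectured to be necessary for the principle. We disprove this for every superlinear $f\in C^1$ having a continuous positive second derivative beyond its zero set. For $f$ of growth $p>1$, dense star-shapedness is instead equivalent to the persistence of the principle under removal of radial slits.

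**Key words:** *Strong Maximum Principle, convex variational problems, Minkowski functional, star-shaped domain, capacity*

**Mathematics Subject Classification (2020):** 35B50, 35J70, 49J10

## 1 Introduction

A convex functional of the gradient need not obey the Strong Maximum Principle. For rotationally invariant Lagrangians, Cellina [3] found the exact conditions, and one of them is strict convexity at the origin. Goncharov and Santos [10] extended his theorem to the functionals

$$I(u)=\int_\Omega f(\rho_F(\nabla u(x)))\,dx,\tag{1.1}$$

where $\rho_F$ is the gauge of a convex body $F$. They also found a substitute for the principle when $f$ vanishes on an interval, which we normalize to be $[0,1]$. Constants are then replaced by the cone $c=\rho_{F^0}$, the gauge of the polar body. Let $0\in\Omega$. We say that the *one-point Strong Maximum Principle* (SMP) holds in $\Omega$ if every continuous minimizer of finite energy satisfies

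$$u\ge c\ \text{ in }\Omega,\quad u(0)=0\qquad\Longrightarrow\qquad u\equiv c.\tag{1.2}$$

The version for maxima is obtained by changing $u$ to $-u$ and $F$ to $-F$.

For smooth $F$, Corollary 3 of [10] gives (1.2) whenever $\Omega$ is *densely star-shaped*, that is, whenever the points visible from the origin are dense in $\Omega$. The same paper shows that a spherical obstacle destroys (1.2), and conjectures that dense star-shapedness is necessary. The class of test functions was enlarged in [11]. Functionals of this kind also arise in congested transport [1], and weak comparison principles for the associated equations are given in [6, 12].

Neither the positive result nor the counterexample of [10] involves the values of $f$ beyond its zero set. This suggests that SMP is a property of the pair $(\Omega,F)$ alone. Here we ask whether that is so: *can the principle hold for one Lagrangian and fail for another, with the same domain and the same zero set?*

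We show that it can, for every $F$ of class $C^2$ with positive curvature and every $n\ge2$. In Section 3 we prove SMP, for regular superlinear $f$, under a condition weaker than dense star-shapedness. In Section 4 we verify the conjecture of [10] for domains equal to the interior of their closure, and disprove it in general by a Cantor set that casts an open shadow. In Section 5 we show, for $f$ of growth $p>1$, that in any domain with an open shadow SMP can be destroyed by cutting radial slits, although these leave the closure of the visible set unchanged. Section 6 combines the two constructions. For each $p_0\in(1,n]$ we obtain a bounded domain, with boundary of finite $(n-1)$-dimensional measure, in which

$$\text{SMP holds for }\int_\Omega(\rho_F(\nabla u)-1)_+^p\,dx,\ \ p>1,\qquad\text{if and only if}\qquad p\le p_0 .$$

Consequently no condition on $\Omega$ and $F$ alone characterizes the principle.

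Several tools are borrowed. The radial barriers are variants of those in [3, 10]. Improving a boundary slope by Hopf's barrier is a familiar device in free boundary theory [2]. Our Cantor set is a relative of the four-corner set [8], and the slits are scaled as the holes in the perforated domains of Cioranescu and Murat [4]. Sets that leave the intrinsic distance unchanged were studied in [14]. The corresponding condition is necessary for SMP, but we shall see that it is not sufficient.

## 2 Preliminaries

Throughout, $n\ge2$, and $F\subset\mathbb R^n$ is a compact convex set with $0\in\operatorname{int}F$ whose boundary is of class $C^2$ with positive Gauss curvature. We put

$$\rho_F(\xi)=\inf\{\lambda>0:\xi\in\lambda F\},\qquad c(x)=\rho_{F^0}(x)=\max_{\xi\in F}\langle\xi,x\rangle .$$

Both functions are $C^2$ off the origin, the kernel of $D^2\rho_F(\xi)$ is $\mathbb R\xi$, and

$$\nabla c(x)\in\partial F,\qquad \nabla\rho_F(\nabla c(x))=x/c(x)\tag{2.1}$$

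(see [15]). Moreover $c(x)+c(y-x)\ge c(y)$, with equality only for $x\in[0,y]$. We write $B(y,s)$ for open Euclidean balls and set $D(y,s)=\{x:c(y-x)\le s\}$.

The function $f:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly on $[0,1]$, and $L=f\circ\rho_F$. The following hypotheses are imposed only where stated.

**(R)** $f\in C^1([0,\infty))\cap C^2((1,\infty))$, $f''>0$ on $(1,\infty)$, and $f'(t)\to\infty$ as $t\to\infty$.

**(G$_p$)** $C^{-1}t^p-C\le f(t)\le C(1+t^p)$ for some $C>0$, where $p>1$.

The functions $f_p(t)=(t-1)_+^p$ satisfy both.

A *domain* is a bounded connected open set containing $0$. For a domain $\Omega$ let

$$d(x)=\operatorname{dist}(x,\partial\Omega),\qquad \mathrm{St}=\{x:[0,x]\subset\Omega\},\qquad V=\Omega\cap\overline{\mathrm{St}}.$$

The *star* $\mathrm{St}$ is open, and $\Omega$ is densely star-shaped when $V=\Omega$. A *minimizer* is a function $u\in C(\Omega)\cap W^{1,1}(\Omega)$ that has finite energy (1.1) and minimizes it on $u+W_0^{1,1}(\Omega)$.

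Assume (R). Then $D^2L$ is positive definite outside $F$. We call $b$ a *barrier* at $x$ if it is $C^2$ near $x$ and, at $x$,

$$\nabla b\notin F,\qquad \mathcal Ab:=\operatorname{div}\nabla L(\nabla b)=\operatorname{tr}\big(D^2L(\nabla b)D^2b\big)>0 .$$

A lower semicontinuous function $w:\Omega\to(-\infty,+\infty]$ is a *supersolution* if $w-b$ never has a finite local minimum at a point where $b$ is a barrier. Viscosity formulations of this kind appear in [5].

**Lemma 1** *Under* (R)*, every minimizer is a supersolution.*

**Proof.** Let $w$ be a minimizer, and suppose that $w-b$ has a local minimum at $x$, where $b$ is a barrier. Subtract $|\cdot-x|^4$ from $b$ and add a constant. On a small closed ball $B$ centred at $x$ we may then assume that

$$b\text{ is a barrier on }B,\qquad b(x)>w(x),\qquad b<w\ \text{ on }B\setminus\operatorname{int}\tfrac12B.\tag{2.2}$$

Let $e=(b-w)_+$ in $B$ and $e=0$ elsewhere. Minimality and convexity give the contradiction

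$$0\ge I(w)-I(w+e)\ge-\int_B\langle\nabla L(\nabla b),\nabla e\rangle\,dx=\int_Be\,\mathcal Ab\,dx>0.\qquad∎$$

Under (R), the function $\varphi=(f')^{-1}$ is an increasing $C^1$ bijection from $(0,\infty)$ onto $(1,\infty)$. For $\delta,s>0$,

$$b(x)=\mathrm{const}-\int_s^{c(y-x)}\varphi(\delta t^{-n})\,dt\tag{2.3}$$

is a barrier at every $x\ne y$. Indeed, with $t=c(y-x)$, (2.1) gives $\rho_F(\nabla b)=\varphi(\delta t^{-n})>1$ and $\nabla L(\nabla b)=\delta t^{-n-1}(y-x)$. Hence $\mathcal Ab=\delta t^{-n-1}$.

Under (G$_p$) we use two facts from De Giorgi's theory [9, Chapter 7]. First, local minimizers of (1.1) in $W^{1,p}_{\rm loc}$ are continuous. Second, let $u\in W^{1,p}(B(x,r))$, and suppose that its energy does not exceed that of $u-\zeta(u-l)_+$ for any $l\ge l_0$ and any $\zeta\in C_c^\infty(B(x,r))$ with $0\le\zeta\le1$. Then

$$\operatorname*{ess\,sup}_{B(x,r/2)}(u-l_0)\le C\Big(r^{-n}\int_{B(x,r)}(u-l_0)_+^p\Big)^{1/p}+Cr,\tag{2.4}$$

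with $C$ depending only on $n$ and $L$.

Finally, $\operatorname{cap}_pT$ is the infimum of $\|\zeta\|^p_{W^{1,p}(\mathbb R^n)}$ over functions $0\le\zeta\le1$ equal to $1$ near $T$. It is countably subadditive. The capacity of a ball of small radius $\varepsilon$ is at most $C\varepsilon^{n-p}$ if $1\le p<n$, and at most $C|\log\varepsilon|^{1-n}$ if $p=n$ (see [13]).

## 3 A boundary estimate and a sufficient condition

In this section (R) is assumed. We first show that a supersolution violating (1.2) must leave the cone with a positive slope at some boundary point. Given a point $z$ and a unit vector $\nu$, put

$$\omega_R(x)=\langle\nu,x-z\rangle-\frac{|x-z|^2}{2R}.$$

This function is nondecreasing in $R$ and is positive exactly on $B(z+R\nu,R)$.

**Lemma 2** *Let $w\ge c$ be a supersolution in a domain $\Omega$, with $w(0)=0$ and $w(y)>c(y)$ for some $y\in\Omega$. Then every neighbourhood of $[0,y]$ contains a point $z\in\partial\Omega$ such that, for some unit vector $\nu$ and some $\alpha,R>0$, we have $\nabla c(z)+\alpha\nu\notin F$ and*

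$$B(z+R\nu,R)\subset\Omega,\qquad w\ge c+\alpha\omega_R\ \text{ in }\Omega.\tag{3.1}$$

*In particular, every supersolution $w\ge c$ with $w(0)=0$ equals $c$ on $V$.*

**Proof.** Choose $s>0$ so small that $D=D(y,s)\subset\Omega\setminus\{0\}$, that $w>c(y)$ on $D$, and that the given neighbourhood contains

$$\{x:c(x)+c(y-x)\le c(y)+s\}.\tag{3.2}$$

On $\mathbb R^n\setminus\operatorname{int}D$ define

$$G(x)=c(x)+\int_s^{c(y-x)}\varphi(\delta t^{-n})\,dt.$$

As $\delta\to0$ we have $G(0)\to c(y)-s$. Fix $\delta$ with $G(0)<c(y)$, and let $z$ minimize $G$ on $\mathbb R^n\setminus\Omega$.

For $\lambda<\min\{G(z),c(y)\}$ the function $b=c+\lambda-G$ has the form (2.3). On $\partial D$ we have $b=\lambda<w$. Outside the compact set $\{G\le\lambda\}\subset\Omega$ we have $b\le c\le w$. Thus a negative infimum of $w-b$ would be attained in $\Omega\setminus D$, which is impossible. Therefore

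$$w\ge c+\lambda-G\quad\text{in }\Omega\setminus D.$$

Evaluation at $0$ gives $\lambda\le G(0)$ for all such $\lambda$. It follows that $G(z)\le G(0)<c(y)$ and that $w\ge c+G(z)-G$ in $\Omega\setminus D$. Since $\varphi>1$, the point $z$ belongs to (3.2).

We have $\nabla c(z)\in F$, whereas $\nabla c(z)-\nabla G(z)=\nabla b(z)\notin F$. Hence $-\nabla G(z)=\alpha\nu$ with $\alpha>0$ and $|\nu|=1$. By Taylor's formula, $G(z)-G\ge\alpha\omega_R$ on $B(z+R\nu,R)$ for small $R$. This ball lies in $\Omega$ by the choice of $z$, so $z\in\partial\Omega$. Outside the ball $\omega_R\le0$, and (3.1) follows.

If $y\in\mathrm{St}$, then $\Omega$ is a neighbourhood of $[0,y]$ containing no boundary point. So $w=c$ on $\mathrm{St}$, and on $V$ by lower semicontinuity. ∎

Call $z\in\partial\Omega$ *lit* if there is $M\ge1$ such that every $x\in\Omega$ close enough to $z$ can be joined to $V$ by a curve in $\Omega$ of length at most $Md(x)$ along which $d\ge d(x)/M$. The lit points form a relatively open subset of $\partial\Omega$.

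We call $\Omega$ *coarsely star-shaped* if, for a dense set of $y\in\Omega$, all points of $[0,y]\cap\partial\Omega$ are lit. A densely star-shaped domain has this property, because the intersection is empty for $y\in\mathrm{St}$.

**Theorem 1** *Assume* (R) *and let $\Omega$ be coarsely star-shaped. Then every supersolution $w\ge c$ with $w(0)=0$ coincides with $c$. In particular, SMP holds in $\Omega$.*

**Proof.** Otherwise the open set $\{w>c\}$ contains a point $y$ such that $[0,y]$ misses the closed set of boundary points that are not lit. Lemma 2 provides a lit point $z$, a vector $\nu$ and a slope $\alpha_0$. Keep $z$ and $\nu$ fixed, and let $J$ be the set of $\alpha\ge\alpha_0$ for which (3.1) holds with some $R$. We show that $J$ is bounded, and then that $J+\varepsilon_*\subset J$ for some $\varepsilon_*>0$, which is absurd.

Let $\alpha\in J$, with corresponding radius $R$. For small $r>0$ the point $x_r=z+r\nu$ satisfies $d(x_r)=r$. Join it to a point $x'\in V$ by a curve $\gamma$ of length at most $Mr$ on which $d\ge r/M$. By Lemma 2,

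$$w(x')=c(x').\tag{3.3}$$

All comparisons below take place in $B_*=B(z,(M+2)r)$. Unless indicated, constants are independent of $\alpha$, $R$ and $r$, although the required smallness of $r$ depends on $R$.

*Step 1. The set $J$ is bounded.* Choose $C_0$ with $|c-c(z)|\le C_0r$ on $B_*$, and put $m=c(z)-C_0r$. Let $s=\kappa r$, where $\kappa>0$ is such that $D(0,4s)\subset B(0,r/(2M))$. Take points $y_0=x_r,y_1,\dots,y_N=x'$ on $\gamma$ with $c(y_i-y_{i+1})\le s$, where $N$ is a constant. For small $r$ we have $\omega_R\ge r/4$ on $D(y_0,s)$, so $w\ge m+\alpha s/(4\kappa)$ there.

Suppose that $w\ge m+As$ on $D(y_i,s)$, with $A>3$. The barrier

$$m+\int_{c(y_i-x)}^{4s}\varphi\big(f'(A/3)(s/t)^n\big)\,dt$$

does not exceed $w$ on the boundary of $D(y_i,4s)\setminus D(y_i,s)$, and hence does not exceed it inside. Therefore

$$w\ge m+\Theta(A)s\quad\text{on }D(y_i,2s)\supset D(y_{i+1},s),\qquad \Theta(A)=2\varphi\big(4^{-n}f'(A/3)\big).$$

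Now $\Theta(A)\to\infty$ as $A\to\infty$. If $\alpha$ exceeds a certain constant, $N$ such steps give $w(x')>m+2C_0r\ge c(x')$, contrary to (3.3).

*Step 2. A comparison on annuli.* By convexity of $F$, the segment $\{\nabla c(z)+t\nu:\alpha_0\le t\le\sup J\}$ has a compact neighbourhood $\mathcal K$ disjoint from $F$. Since $D^2L$ is uniformly elliptic on $\mathcal K$, we can fix $k$ so large that

$$\operatorname{tr}\big(D^2L(\xi)\,D^2e^{-k|x|^2}\big)>0\qquad\text{for }\xi\in\mathcal K,\ |x|\ge1.$$

From now on let $s=r/(10M)$ and $g=c+\alpha\omega_R$. For $\Lambda\in\{3,10M\}$ put $\psi_\Lambda(x)=e^{-k|x|^2}-e^{-k\Lambda^2}$.

We claim that there is a constant $\varepsilon_0\in(0,\alpha_0]$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $r$ be small in terms of $\varepsilon$ and $R$. If $B(y,\Lambda s)\subset\Omega\cap B_*$ and $w\ge g+\varepsilon s$ on $\overline B(y,s)$, then

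$$w(x)\ge g(x)+\varepsilon s\,\psi_\Lambda\big((x-y)/s\big)\qquad\text{in }B(y,\Lambda s).\tag{3.4}$$

Indeed, let $b$ be the right-hand side. For small $\varepsilon_0$ and $r$ we have $\nabla b\in\mathcal K$. On the annulus $s<|x-y|<\Lambda s$ we then have $\mathcal Ab\ge\theta\varepsilon/s-C(R)$ with a constant $\theta>0$, so $b$ is a barrier there for small $r$. On the closed inner ball $b\le w$. At the outer sphere $\liminf(w-b)\ge0$, because $w\ge g$. Thus $w-b$ cannot take negative values.

*Step 3. The slope improves.* By (3.1) and (3.3), $\omega_R(x')\le0$. Put $x''=x'-3s\nu$. For small $r$ we get $\omega_R\le-s$ on $\overline B(x'',s)$, and so $w\ge c\ge g+\alpha_0s$ on this ball.

Join $x''$ to $x'$ by a segment and continue along $\gamma$ to $x_r$. This curve has length at most $(10M^2+3)s$, and $d\ge7s$ on it. Move along it in steps of length at most $s$, applying (3.4) with $\Lambda=3$. Each step multiplies $\varepsilon$ by $e^{-4k}-e^{-9k}$. We obtain $w\ge g+\varepsilon_1s$ on $\overline B(x_r,s)$, with a constant $\varepsilon_1>0$.

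Apply (3.4) once more with $y=x_r$ and $\Lambda=10M$, so that $\Lambda s=r$. Since $\psi_\Lambda(x)\ge ke^{-k\Lambda^2}(\Lambda^2-|x|^2)$ and $r^2-|x-x_r|^2=2r\omega_r(x)$, we find

$$w\ge c+\alpha\omega_R+\varepsilon_*\omega_r\ge c+(\alpha+\varepsilon_*)\omega_r\quad\text{in }B(x_r,r),\qquad \varepsilon_*=2\Lambda ke^{-k\Lambda^2}\varepsilon_1 .$$

Outside this ball $\omega_r\le0$. Hence $\alpha+\varepsilon_*\in J$, and the proof is complete. ∎

## 4 The star-shapedness conjecture

We start with the obstruction produced by minimizers of zero energy, which underlies Example 2 of [10]. Let $\ell_\Omega(x)$ be the infimum of $\sum_ic(x_i-x_{i-1})$ over polygonal paths in $\Omega$ from $0$ to $x$.

**Lemma 3** *If SMP holds in $\Omega$ for some $f$, then $\ell_\Omega=c$ and $\operatorname{int}\overline\Omega$ is star-shaped with respect to $0$.*

**Proof.** We have $\ell_\Omega\ge c$, and $\ell_\Omega(x')\le\ell_\Omega(x)+c(x'-x)$ whenever $[x,x']\subset\Omega$. Hence $\min\{\ell_\Omega,c+1\}$ is bounded and locally Lipschitz, with gradient in $F$. It is a minimizer of zero energy, so SMP gives $\ell_\Omega=c$.

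Fix $y\in\Omega\setminus\{0\}$ and $\lambda\in(0,1)$. On a path from $0$ to $y$ of length at most $c(y)+\varepsilon$, choose $x_\varepsilon$ with $c(x_\varepsilon)=\lambda c(y)$. Since $c(x_\varepsilon)+c(y-x_\varepsilon)\le c(y)+\varepsilon$, we get $x_\varepsilon\to\lambda y$ as $\varepsilon\to0$. Thus $\lambda\overline\Omega\subset\overline\Omega$, and the inclusion passes to the interiors. ∎

Together with [10, Corollary 3], this shows that for domains with $\Omega=\operatorname{int}\overline\Omega$ the principle is equivalent to star-shapedness, whatever $f$ is. For general domains the conjecture is false.

**Theorem 2** *There are a ball $B$ centred at $0$ and a Cantor set $E\subset B\setminus\{0\}$, with $\mathcal H^{n-1}(E)<\infty$, such that $\Omega_*=B\setminus E$ is not densely star-shaped but all points of $E$ are lit. Consequently SMP holds in $\Omega_*$ for every $f$ satisfying* (R)*.*

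**Proof.** Let $m=2^n$. For $i\in\{0,\dots,m-1\}^{n-1}$ put

$$\chi(i)=\sum_{l=1}^{n-1}2^{l-1}(i_l\bmod2),\qquad S_i(x)=\frac{x+(i,2\chi(i))}{m}.$$

The cubes $S_i([0,1]^n)$ lie in $[0,1]^n$. Their mutual distances in the maximum norm are at least $1/m$, because two distinct indices either have different values of $\chi$ or differ by at least $2$ in some coordinate.

After $k$ iterations we obtain $m^{k(n-1)}$ cubes of side $s=m^{-k}$, at mutual distances at least $s$, whose vertical projections tile $[0,1]^{n-1}$. The limit set $K$ is therefore a Cantor set of finite $\mathcal H^{n-1}$ measure that projects onto $[0,1]^{n-1}$.

The map $\Phi(\bar x,t)=(1+t)(\bar x,1)$ is a diffeomorphism of $\mathbb R^{n-1}\times(-1,\infty)$ onto the upper half-space. It takes vertical half-lines to rays from the origin. Set $E=\Phi(K)$, and let $B$ contain $\Phi([0,1]^{n-1}\times[0,2])$. A Cantor set does not disconnect $B$, so $\Omega_*$ is a domain. Its open subset $\Phi((0,1)^{n-1}\times(1,2))$ misses the star.

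Let $x\notin K$ be close to $K$, and choose $k$ so that its distance from $K$ in the maximum norm lies in $(2s,2ms]$. Enlarge each cube of generation $k$ by $s/4$ on all sides. The enlarged cubes are disjoint and do not contain $x$. Points outside their interiors are at distance at least $s/4$ from $K$.

Take an enlarged cube containing a point of $K$ nearest to $x$, and let $x'$ be the centre of its bottom face. By the tiling property, the vertical half-line below $x'$ misses $K$. Hence $\Phi(x')\in\mathrm{St}$. The segment $[x,x']$ has length at most $Cs$ and meets at most $C$ enlarged cubes, with $C=C(n)$. Replace its part in each of them by a path on the boundary of that cube. This gives a curve from $x$ to $x'$ of length at most $C's$, at distance at least $s/4$ from $K$. As $\Phi$ is bi-Lipschitz near $K$, every point of $E$ is lit.

Since $[0,y]\cap\partial\Omega_*\subset E$ for all $y\in\Omega_*$, Theorem 1 applies. ∎

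The domain $\Omega_*$ does not depend on $F$, so the version of the principle for maxima holds in it as well.

## 5 Failure of the principle in domains with radial slits

A *slit* is a closed $(n-1)$-dimensional disc that lies in a hyperplane through $0$ and does not contain $0$. A *slit system* in $\Omega$ is the union $P$ of a family of disjoint slits contained in $\Omega$ and locally finite in $\Omega$. Each slit can be bypassed, so $\Omega\setminus P$ is a domain. Its star differs from that of $\Omega$ only within countably many hyperplanes, so the two stars have the same closure.

In this section $d$, $\mathrm{St}$ and $V$ always refer to the uncut domain $\Omega$. The first lemma lets us lower a function to the cone on $V$ at no cost in energy, provided that it exceeds the cone by at most a small multiple of $d^2$.

**Lemma 4** *For every domain $\Omega$ there are $\kappa_1>0$ and a continuous $g\in W^{1,\infty}(\Omega)$ such that $g=c$ on $V$, $g>c$ on $\Omega\setminus V$, and*

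$$\nabla g\in F\quad\text{a.e. on }\{g<c+\kappa_1d^2\}.\tag{5.1}$$

**Proof.** Put $R_0=\sup_\Omega c$, $\kappa_0=1/(2R_0)$, $\hat x=x/c(x)$ and $A_t=\{\theta\in\partial F^0:t\theta\in\mathrm{St}\}$. Define $H(0)=0$ and

$$H(x)=\min\big\{\operatorname{dist}(\hat x,A_{c(x)}),\ \kappa_0d(x)\big\},$$

the distance from the empty set being $+\infty$. Then $H=0$ on $\mathrm{St}$, in particular near $0$, and $H>0$ on $\Omega\setminus V$.

Fix $x\ne0$ and let $x'$ be close to $x$. If $\theta\in\partial F^0$ and $|\theta-\hat x'|<\kappa_0d(x')$, then $|c(x')\theta-x'|<d(x')/2$. Thus both $c(x')\theta$ and $c(x)\theta$ lie in $B(x,d(x))\subset\Omega$, and one of them belongs to $\mathrm{St}$ exactly when the other does. Consequently, for $x'$ near $x$,

$$H(x')=\min\big\{\operatorname{dist}(\hat x',A_{c(x)}),\ \kappa_0d(x')\big\}.$$

So $H$ is locally Lipschitz with bounded gradient, and it vanishes on $V$. On the open set $O=\{H<\kappa_0d\}\setminus\{0\}$ it is locally a function of $\hat x$ alone.

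Set $g=c+\kappa H^2/c$ and $\zeta=\nabla g-\nabla c$. Almost everywhere on $O$ we have

$$\langle\hat x,\zeta\rangle=-\kappa H^2/c^2,\qquad|\zeta|\le C\kappa H.$$

By (2.1) and Taylor's formula, for small $\kappa>0$,

$$\rho_F(\nabla g)\le1+\langle\hat x,\zeta\rangle+C|\zeta|^2\le1-\kappa H^2/R_0^2+C\kappa^2H^2\le1\quad\text{a.e. on }O.$$

Where $H=\kappa_0d$ we have $g\ge c+\kappa\kappa_0^2d^2/R_0$. Thus we can take $\kappa_1=\kappa\kappa_0^2/R_0$. ∎

The required decay will be forced by fine nets of slits, which are negligible in $W^{1,p_0}$ but not in $W^{1,q}$ for a given $q>p_0$.

**Lemma 5** *Let $1\le p_0\le n$, $q>p_0$ and $\eta>0$. Let $K$ be a compact subset of a bounded open set $U\subset\mathbb R^n\setminus\{0\}$, and let $T'$ be a finite union of slits. Then there is a finite union $T\subset U\setminus T'$ of disjoint slits such that $\mathcal H^{n-1}(T)+\operatorname{cap}_{p_0}T\le\eta$ and*

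$$\int_K|v|\,dx\le\eta\,\|\nabla v\|_{L^q(U)}\tag{5.2}$$

*for every $v\in W^{1,q}(U)$ with zero trace on $T$.*

**Proof.** If $p_0<n$, Hölder's inequality allows us to assume $q<n$. Consider the $N\le C\delta^{-n}$ cubes $Q_i$ of a grid of side $\delta$ that meet $K$. For small $\delta$ they lie in $U$. Since $T'$ is contained in finitely many hyperplanes, a comparison of volumes gives $\theta>0$, independent of $\delta$, and balls $B(y_i,\theta\delta)\subset Q_i\setminus T'$. Let $T$ consist of one slit of radius $\varepsilon$ centred at each $y_i$, where

$$\varepsilon=\delta^\beta,\quad\frac n{n-p_0}<\beta<\frac n{n-q}\quad\text{if }p_0<n;\qquad\qquad\varepsilon=\exp(-\delta^{-2n})\quad\text{if }p_0=n.$$

Then $\varepsilon/\delta$, $\mathcal H^{n-1}(T)$ and $\operatorname{cap}_{p_0}T$ all tend to zero with $\delta$.

Write $a_i=\|\nabla v\|_{L^q(Q_i)}$. Since $v$ vanishes on an equatorial disc of $B(y_i,\varepsilon)$, Poincaré's inequality bounds the mean of $|v|$ over this ball by $C\varepsilon^{1-n/q}a_i$. The means over concentric balls in $Q_i$ of radii $t$ and $2t$ differ by at most $Ct^{1-n/q}a_i$. A similar bound holds for $Q_i$ and a ball in it of radius comparable to $\delta$. Summing, we see that the mean of $|v|$ over $Q_i$ is at most $Ct_0^{1-n/q}a_i$, where $t_0=\varepsilon$ if $q<n$ and $t_0=\delta$ if $q>n$. Hence

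$$\int_K|v|\,dx\le C\delta^nt_0^{1-n/q}N^{1-1/q}\|\nabla v\|_{L^q(U)}\le C\big(\delta^nt_0^{q-n}\big)^{1/q}\|\nabla v\|_{L^q(U)}.$$

In both cases $\delta^nt_0^{q-n}\to0$ as $\delta\to0$. ∎

Suppose now that $\Omega$ is not densely star-shaped, and fix $p_0\in[1,n]$. Choose a slit $P_0\subset\Omega\setminus V$ and a function $\vartheta\in C_c^\infty(\Omega\setminus V)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $P_0$. Take $d_0>0$ such that $d>2d_0$ on $\operatorname{supp}\vartheta\cup\{0\}$. For $j\ge1$ put

$$K_j=\{x\in\Omega:2^{-j-1}d_0\le d(x)\le2^{-j+1}d_0\},\qquad U_j=\{x\in\Omega:d(x)<2^{-j+2}d_0\}.$$

Define $P_j$ successively by Lemma 5, applied with

$$K=K_j,\quad U=U_j,\quad T'=P_0\cup\dots\cup P_{j-1},\quad q=p_0+1/j,\quad\eta=\eta_j\in(0,2^{-j^2}].\tag{5.3}$$

The number $\eta_j$ is otherwise arbitrary and may depend on $P_0,\dots,P_{j-1}$. The set $P=\bigcup_{j\ge0}P_j$ is a slit system, and its area can be made as small as we wish.

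**Theorem 3** *Let $\Omega$ be a domain that is not densely star-shaped, and let $P$ be constructed as above. Then SMP fails in $\Omega\setminus P$ for every $f$ satisfying* (G$_p$) *with $p>p_0$.*

**Proof.** *Step 1. An auxiliary minimizer.* For $\tau\in(0,1]$ let $X=\tau\vartheta+W_0^{1,1}(\Omega\setminus P)$. Extended by zero outside $\Omega$, its elements belong to $W^{1,1}(\mathbb R^n)$. They have trace $\tau$ on $P_0$ and trace $0$ on the other slits.

By (G$_p$) and the direct method, $I(c+v)$ attains its minimum on the closed affine space $X$, at a function with $\|\nabla v\|_{L^p}\le C$. Here and below, constants are independent of $\tau$.

Recall that a $W^{1,1}$ function dominated in absolute value by an element of $W^{1,1}_0$ belongs to $W^{1,1}_0$. Hence $X$ is stable under $v\mapsto\max\{v,0\}$, and under $v\mapsto\min\{v,h\}$ whenever $h\in W^{1,1}(\Omega)$ and $h\ge\tau\vartheta$. As $c$ and $c+\tau$ have zero energy, we may assume that $0\le v\le\tau$. The function $u=c+v$ is continuous in $\Omega\setminus P$ by De Giorgi's theorem.

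*Step 2. Decay near $\partial\Omega$.* Let $x\in\Omega$ satisfy $2^{-j-1/2}d_0\le d(x)\le2^{-j+1/2}d_0$, and put $r=8^{-j}$. For large $j$ we have $B(x,r)\subset K_j$ and $p_0+1/j\le p$. Then (5.2) gives

$$\int_{B(x,r)}v^p\le\int_{K_j}v\le C2^{-j^2}.$$

Let $l_0=\sup_{B(x,r)}c$. On $B(x,r)$ we have $\vartheta=0$ and $(u-l)_+\le v$ for all $l\ge l_0$. Thus the variations $\zeta(u-l)_+$ needed for (2.4) belong to $W^{1,1}_0(\Omega\setminus P)$, even if the ball meets $P$. Since $v\le u-l_0+Cr$ on the ball, we obtain

$$v\le C\big(8^{nj}2^{-j^2}\big)^{1/p}+C8^{-j}\le Cd^3\qquad\text{a.e. on }B(x,r/2).$$

Therefore there is $d_1>0$, independent of $\tau$, such that $v\le\kappa_1d^2$ wherever $d<d_1$. Here $\kappa_1$, and $g$ below, are taken from Lemma 4.

*Step 3. Lowering to the cone.* Choose $\tau\le\kappa_1d_1^2$ so small that $\tau\vartheta\le g-c$. Then $u\le c+\kappa_1d^2$ throughout $\Omega\setminus P$, and $\bar u=\min\{u,g\}$ belongs to $c+X$. By (5.1), $L(\nabla g)=0$ a.e. on $\{g<u\}$. Hence $I(\bar u)\le I(u)$, and $\bar u$ is a minimizer in $\Omega\setminus P$.

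Since $c\le\bar u\le g$, we have $\bar u(0)=0$. But $\bar u$ has trace $c+\tau$ on $P_0$, so $\bar u\not\equiv c$. ∎

This identifies the property that dense star-shapedness does characterize.

**Corollary 1** *Let $f$ satisfy* (G$_p$) *for some $p>1$. A domain $\Omega$ is densely star-shaped if and only if SMP holds in $\Omega\setminus P$ for every slit system $P$ in $\Omega$.*

**Proof.** If $\Omega$ is densely star-shaped, so is $\Omega\setminus P$, and [10, Corollary 3] applies. The converse is Theorem 3 with $p_0=1$. ∎

## 6 Domains with a critical exponent

It remains to show that, for $p\le p_0$, slits of small $p_0$-capacity do not interfere with Theorem 1. We use a version in measure of the relaxed limits of viscosity theory [7].

**Lemma 6** *Let $\Omega$ be coarsely star-shaped, $1<p_0\le n$ and $j\ge1$. There is $\mu>0$ with the following property. Let $T$ be a slit system in $\Omega$ with $\operatorname{cap}_{p_0}T\le\mu$, and let $1+1/j\le p\le p_0$. Let $u\ge c$ be a minimizer for $f_p$ in $\Omega\setminus T$, of energy at most $j$, with $u=c$ a.e. in $\Omega\cap B(0,1/j)$. Then there is no ball $B(y,1/j)\subset\Omega$ on which $u\ge c+1/j$ a.e.*

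**Proof.** Otherwise there are counterexamples $T_k,p_k,u_k,y_k$ with $\operatorname{cap}_{p_0}T_k\to0$, $p_k\to p>1$ and $y_k\to y\in\Omega$. Define

$$w(x)=\sup\big\{t\in\mathbb R:\ |\{u_k<t\}\cap U|\to0\ \text{ for some neighbourhood }U\subset\Omega\text{ of }x\big\}.$$

This function is lower semicontinuous. It satisfies $w\ge c$, $w(0)=0$ and $w(y)\ge c(y)+1/j$. To contradict Theorem 1, it is enough to prove that $w$ is a supersolution for $f_p$.

If it is not, there are a function $b$ and a closed ball $B\subset\Omega$, centred at a point $x$, that satisfy (2.2). Write $L_k=f_{p_k}\circ\rho_F$. For some $\theta>0$ and all large $k$ we have $\operatorname{div}\nabla L_k(\nabla b)\ge\theta$ on $B$. The functions $e_k=(b-u_k)_+$ are uniformly bounded on $B$. By compactness and the definition of $w$, they tend to zero in measure on $B\setminus\frac12B$.

Take $\chi\in C_c^\infty(\operatorname{int}B)$ with $0\le\chi\le1$ and $\chi=1$ on $\frac12B$. Take also $0\le\zeta_k\le1$, equal to $1$ near $T_k$, with $\zeta_k\to0$ in $W^{1,p_0}(\mathbb R^n)$. For $\chi_k=\chi(1-\zeta_k)$ we then have $\|e_k\nabla\chi_k\|_{L^{p_0}}\to0$.

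The function $\chi_ke_k$ belongs to $W^{1,p_k}$ and has compact support in $\Omega\setminus T_k$, so it is admissible in the Euler–Lagrange equation for $u_k$. Put $S_k=\nabla L_k(\nabla u_k)-\nabla L_k(\nabla b)$. The energy bound gives $\|S_k\|_{L^{p_k'}(B)}\le C$, and convexity gives $\langle S_k,\nabla e_k\rangle\le0$. Therefore

$$\theta\int_B\chi_ke_k\le\int_B\langle S_k,\nabla(\chi_ke_k)\rangle\le\int_Be_k\langle S_k,\nabla\chi_k\rangle\le C\|e_k\nabla\chi_k\|_{L^{p_0}}\to0,$$

where the last inequality uses $p_k\le p_0$. Thus $e_k\to0$ in measure on $\frac12B$. This implies $w(x)\ge b(x)$, contrary to (2.2). ∎

We can now answer the question raised in the Introduction.

**Theorem 4 (a critical exponent for SMP)** *Let $F$ be as in Section 2 and $1<p_0\le n$. There is a domain $\Omega\subset\mathbb R^n$ with $\mathcal H^{n-1}(\partial\Omega)<\infty$ such that, for $p>1$, SMP holds in $\Omega$ for $f_p(t)=(t-1)_+^p$ if and only if $p\le p_0$.*

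**Proof.** We carry out the construction (5.3) in the domain $\Omega_*$ of Theorem 2. At each stage,

$$\Omega_j=\Omega_*\setminus(P_0\cup\dots\cup P_j)$$

is coarsely star-shaped. Indeed, the finitely many slits are at a positive distance from $E$ and do not change the closure of the star, so the points of $E$ remain lit. Also $[0,y]\cap\partial\Omega_j\subset E$ for all $y\in\Omega_j$ outside finitely many hyperplanes.

Let $\mu_j$ be given by Lemma 6 for $\Omega_j$ and $j$. When choosing $P_i$ with $i\ge2$, require in addition that $\eta_i\le2^{-i}\min\{\mu_1,\dots,\mu_{i-1}\}$. Then

$$\operatorname{cap}_{p_0}T_j\le\mu_j,\qquad\text{where }T_j=\bigcup_{i>j}P_i.$$

Set $\Omega=\Omega_*\setminus P$, so that $\Omega=\Omega_j\setminus T_j$ for every $j$. Its boundary $\partial B\cup E\cup P$ has finite $\mathcal H^{n-1}$ measure.

For $p>p_0$, SMP fails by Theorem 3. Let $1<p\le p_0$, and let $u\ge c$ be a minimizer for $f_p$ with $u(0)=0$. By Lemmas 1 and 2, $u=c$ near the origin. So for all large $j$ it satisfies the hypotheses of Lemma 6 in $\Omega_j\setminus T_j$. If $u\not\equiv c$, continuity gives, for large $j$, a ball of radius $1/j$ on which $u\ge c+1/j$. This contradicts that lemma. ∎

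**Corollary 2** *In the domain of Theorem 4 we have $\ell_\Omega=c$. For $f=f_p$ with $p>p_0$, every minimizer violating* (1.2) *has positive energy.*

**Proof.** Since SMP holds for $f_{p_0}$, Lemma 3 gives $\ell_\Omega=c$. A minimizer $u$ of zero energy has its gradient in $F$, so $u(0)=0$ implies $u\le\ell_\Omega=c$. ∎

Thus the failure of the principle in this domain cannot be detected by the intrinsic distance, nor by any construction of zero energy such as the one in [10]. Our method uses the fact that points have zero $p_0$-capacity, and it does not decide whether a finite critical exponent $p_0>n$ can occur.
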